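\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{A short proof of the minimax rates for super-resolution\\
of positive near-colliding point sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Ammari on the recovery of $d$ positive point sources from Fourier data on $[-\Omega,\Omega]$ with noise level $\epsilon$. The amplitudes lie in a fixed interval $[m,M]$ with $0<m<M$. Of the nodes, $p$ form a cluster of length at most $1/\Omega$ and separation at least $\Delta$, and each remaining node is at least $1/\Omega$ away from all the others. For the clustered classes of Liu and Ammari, and for $\epsilon\lesssim \SRF^{-2p+1}$ with $\SRF=(\Omega\Delta)^{-1}$, the minimax errors of the nodes and amplitudes are of order $\SRF^{2p-2}\epsilon/\Omega$ and $\SRF^{2p-1}\epsilon$ in the cluster, and of order $\epsilon/\Omega$ and $\epsilon$ outside it. The upper bound follows by pairing nodes greedily and testing against a product of sines. The lower bound follows from a single divided difference. Decimation, quantitative inverse function theorems and Taylor domination are not needed.
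\end{abstract}

\section{Introduction}

Super-resolution asks how much of a signal's structure below the Rayleigh length can be read from its low frequencies. For point sources, the signal and its Fourier transform are
\[
F(x)=\sum_{j=1}^d a_j\,\delta(x-x_j),\qquad
\mathcal F[F](s)=\sum_{j=1}^d a_je^{-2\pi i s x_j},
\]
with real nodes $x_j$ and amplitudes $a_j$. One observes a function $\Phi$ such that
\begin{equation}\label{eq:model}
|\Phi(s)-\mathcal F[F](s)|\le\epsilon,\qquad |s|\le\Omega,
\end{equation}
and has to estimate the $x_j$ and the $a_j$. Batenkov, Goldman and Yomdin \cite{BGY} found the best possible accuracy when the amplitudes are complex and some of the nodes nearly collide. Liu and Ammari \cite{LA} proved that the rates do not improve when the amplitudes are known to be positive. The purpose of this paper is to prove their theorem by elementary means.

\subsection{Main contribution}

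Suppose that the amplitudes lie in $[m,M]$, where $0<m<M$, and that the nodes form a $(p,h,T,\tau,\eta)$-clustered configuration (Definition~\ref{def:cluster}) with $\tau\le\frac1{2(p-1)}$ and $\eta\le\frac1{2d}$. Put $\SRF=(\Omega\tau h)^{-1}$. For $\frac1{\eta T}\le\Omega\le\frac1h$ and $\epsilon\lesssim\SRF^{-2p+1}$, Theorem~\ref{thm:main} gives the following orders for the minimax errors:
\begin{itemize}
\item $\epsilon/\Omega$ for each non-cluster node, and $\epsilon$ for its amplitude;
\item $\SRF^{2p-2}\epsilon/\Omega$ for the worst cluster node, and $\SRF^{2p-1}\epsilon$ for the worst cluster amplitude.
\end{itemize}
This is \cite[Theorem 2.3]{LA}. The estimates for the error sets, \cite[Theorems 2.1 and 2.2]{LA}, are recovered in Corollary~\ref{cor:diam}. The rates are therefore known, and the contribution is the proof.

The upper bound in \cite{LA} is quoted from \cite{BGY}. There one selects a sampling step suited to all the nodes at once (decimation) and inverts the resulting Prony system by a quantitative inverse function theorem. We use instead a product of sines that vanishes at the unwanted nodes. Each factor has its own frequency, so no common step has to be found. To decide which recovered node belongs to which true node, we repeatedly remove the closest pair. A single induction through the pairs then proves both that the pairing is correct and that the node errors have the right size. The resulting estimate, Theorem~\ref{thm:upper}, holds for any arrangement of the nodes and for complex amplitudes, below an explicit noise threshold.

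The lower bound in \cite{LA} takes a moment-matching perturbation from \cite{BGY}, shows by a sign analysis that it is positive, and controls its Fourier transform by Taylor domination. We write the perturbation down so that its difference from the original cluster is a multiple of a divided difference. The new amplitudes are then explicit positive products, and the Fourier bound is the mean value theorem. The two signals are easily placed in the prescribed class, so the lower bound does not depend on the upper bound.

\subsection{Related work and discussion}

Minimax bounds for super-resolution on a grid go back to Donoho \cite{Don}, and were sharpened for sparse signals by Demanet and Nguyen \cite{DN}. The off-grid cluster model and its rates are due to \cite{BGY}.

The closest precedent for our upper bound is the pair of location-amplitude identities of Liu and Ammari \cite[Theorem 2.1 and Corollary 2.2]{LA2}. They annihilate all nodes but one, or all but one pair, using a common frequency step, and are applied there to sources lying in one interval of length $O(d/\Omega)$. Our inequalities \eqref{eq:isolate} and \eqref{eq:pair} are versions of theirs with one frequency for each factor. The idea of letting the frequencies of an interpolant depend on the nodes comes from the work of Li and Liao \cite{LL} and of Li \cite{Li} on singular values of Fourier matrices. Products of distances are converted into a matching of nodes by Liu and Zhang \cite{LZ}, and polynomial test functions are used to compare atomic measures by Wu and Yang \cite{WY}. Greedy matching is a standard procedure, see \cite{RT}. I have not seen it used for the present purpose.

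Parts of the upper bound can also be obtained by analysing algorithms. Katz, Diab and Batenkov \cite{KDB} prove the node and amplitude rates for Prony's method, with several clusters, when the bandwidth is fixed. Huang and Liu \cite{HL} recently gave a concise analysis of ESPRIT for separated clumps. It bounds the largest node error at the rate $\SRF^{2p-2}\epsilon/\Omega$, under the weaker noise condition $\epsilon\lesssim\SRF^{-2p+2}$. That bound does not address the amplitudes or the better rate of the non-cluster nodes.

For the lower bound, the idea of moving a cluster while keeping its moments of order at most $2p-2$ fixed is due to Akinshin, Batenkov, Goldman and Yomdin \cite{ABY,AGY,BGY}. That interlacing nodes go together with positive amplitudes is the observation of \cite{LA,LHA}. The family in Lemma~\ref{lem:model} is an instance of the classical quadrature rules built on quasi-orthogonal polynomials \cite{Chi}. None of these results is used in the proofs below.

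\subsection{Organization of the paper}

Section~\ref{sec:results} states the upper and lower bounds and derives the minimax rates from them. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\section{Minimax bounds for the nodes and amplitudes}\label{sec:results}

\subsection{Notation and preliminaries}

Throughout, $d\ge2$ and $\Omega,\epsilon>0$. Let $\mathcal P_d$ be the set of signals $F=(\ba,\bx)$ with $\ba\in\mathbb C^d$ and $x_1<\dots<x_d$, and let $\mathcal P_d^+$ consist of those with all $a_j>0$. For a finite combination $H$ of Dirac masses, write
\[
\|H\|_\Omega=\max_{|s|\le\Omega}|\mathcal F[H](s)|.
\]

\begin{defi}
The error sets of $F$ are
\[
E_{\epsilon,\Omega}(F)=\{G\in\mathcal P_d:\|F-G\|_\Omega\le\epsilon\},\qquad
E^+_{\epsilon,\Omega}(F)=E_{\epsilon,\Omega}(F)\cap\mathcal P_d^+ .
\]
A further superscript $\bx,j$ or $\ba,j$ denotes the set of $j$-th nodes or $j$-th amplitudes of their elements.
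\end{defi}

\begin{defi}
For $U\subset\mathcal P_d^+$, the minimax error of the $j$-th node is
\[
\mathcal E^{+,\bx,j}(\epsilon,U,\Omega)=\inf_{\mathfrak f}\ \sup_{F\in U}\ \sup_{\Phi}\ |x_j(F)-x_j(\mathfrak f(\Phi))|,
\]
where $\mathfrak f$ runs over all maps from bounded functions on $[-\Omega,\Omega]$ to $U$, and $\Phi$ over all data satisfying \eqref{eq:model}. Replacing $x_j$ by $a_j$ defines $\mathcal E^{+,\ba,j}(\epsilon,U,\Omega)$.
\end{defi}

We measure distances with the truncated metric
\[
\rho(u,v)=\min(1,\Omega|u-v|),
\]
and for a node vector $\bx$ we put
\[
\sigma_j=\min_{k\ne j}\rho(x_j,x_k),\qquad \Pi_j=\prod_{k\ne j}\rho(x_j,x_k).
\]
Finally, $K=(2d)^{2d-1}$. This constant is not optimized.

\subsection{Estimates of the minimax error for clustered configurations}

As in \cite{BGY,LA}, the position of the cluster is fixed. We take $2\le p\le d$ and $1\le\kappa\le d-p+1$, and write $I=\{\kappa,\dots,\kappa+p-1\}$.

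\begin{defi}[Clustered configuration \cite{BGY}]\label{def:cluster}
Let $0<\tau,\eta\le1$ and $0<h\le T$. A node vector $\bx$ is a $(p,h,T,\tau,\eta)$-clustered configuration if, for all $j\ne k$,
\begin{itemize}
\item[(i)] $\tau h\le|x_j-x_k|\le h$ when $j,k\in I$;
\item[(ii)] $\eta T\le|x_j-x_k|\le T$ otherwise.
\end{itemize}
\end{defi}

The first estimate makes no assumption on the geometry of the nodes.

\begin{thm}[Upper bound]\label{thm:upper}
Let $F=(\ba,\bx)\in\mathcal P_d$ and suppose that $K\epsilon\le|a_j|\sigma_j\Pi_j^2$ for all $j$. Then every $G=(\bb,\by)\in E_{\epsilon,\Omega}(F)$ satisfies
\[
|x_j-y_j|\le\frac{K\epsilon}{\Omega|a_j|\Pi_j^2},\qquad
|a_j-b_j|\le\frac{K\epsilon}{\sigma_j\Pi_j^2},\qquad j=1,\dots,d.
\]
\end{thm}

The second provides a positive signal that is close to $F$ in the data but not too close in the parameters. A \emph{gap} is the distance between two consecutive nodes.

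\begin{thm}[Lower bound]\label{thm:lower}
For $0<\gamma\le\frac13$ there is $c=c(d,p,\gamma)>0$ with the following property. Let $0<\Delta\le1/\Omega$, and let $F\in\mathcal P_d^+$ have all amplitudes equal to $A$. Suppose that the gaps between the nodes $x_j$, $j\in I$, equal $\Delta$, and that the other gaps are at least $\Delta$. Then for every $\epsilon\le A(\Omega\Delta)^{2p-1}$ there is $G=(\bb,\by)\in E^+_{\epsilon,\Omega}(F)$ such that
\begin{equation}\label{eq:near}
0\le y_j-x_j\le\gamma\Delta,\qquad |b_j-A|\le\gamma A,\qquad j=1,\dots,d,
\end{equation}
and
\begin{equation}\label{eq:far}
\begin{aligned}
y_\kappa-x_\kappa&\ge\frac{c\,\epsilon}{A\Omega}(\Omega\Delta)^{-2p+2},
&\qquad b_\kappa-A&\ge c\,\epsilon\,(\Omega\Delta)^{-2p+1},\\
y_j-x_j&\ge\frac{c\,\epsilon}{A\Omega},
& b_j-A&\ge c\,\epsilon\qquad(j\notin I).
\end{aligned}
\end{equation}
\end{thm}

These two theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Together they give the main theorem. Recall that $\SRF=(\Omega\tau h)^{-1}$.

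\begin{thm}[Minimax rates; {\cite[Theorem 2.3]{LA}}]\label{thm:main}
Let $0<m<M$, $0<\tau\le\frac1{2(p-1)}$, $0<\eta\le\frac1{2d}$ and $h,T>0$. Assume that
\[
\frac1{\eta T}\le\Omega\le\frac1h,\qquad \epsilon\le\frac m{2K}\,\SRF^{-2p+1}.
\]
Let $U$ be the set of $(\ba,\bx)\in\mathcal P_d^+$ such that $m\le a_j\le M$ for all $j$ and $\bx$ is a $(p,h,T,\tau,\eta)$-clustered configuration. Then, with constants depending only on $d,p,m,M$, the following hold.
\begin{itemize}
\item For every $j\notin I$,
\[
\mathcal E^{+,\bx,j}(\epsilon,U,\Omega)\asymp\frac\epsilon\Omega,\qquad
\mathcal E^{+,\ba,j}(\epsilon,U,\Omega)\asymp\epsilon .
\]
\item In the cluster,
\[
\max_{j\in I}\mathcal E^{+,\bx,j}(\epsilon,U,\Omega)\asymp\frac\epsilon\Omega\,\SRF^{2p-2},\qquad
\max_{j\in I}\mathcal E^{+,\ba,j}(\epsilon,U,\Omega)\asymp\epsilon\,\SRF^{2p-1}.
\]
\end{itemize}
\end{thm}

Thus the three constants in \cite[Theorem 2.3]{LA} may be taken to be $c_1=c_2=1$ and $c_3=m/(2K)$. The amplitude constraint is written there as $m\le\|\ba\|\le M$. It has to be understood componentwise, since a source of arbitrarily small amplitude cannot be located. Likewise $m<M$ is implicit there, since otherwise the amplitudes are known.

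\begin{proof}
\textbf{Upper bound.} Put
\[
(\xi_j,\zeta_j)=\begin{cases}(\SRF^{2p-2},\ \SRF^{2p-1}),& j\in I,\\ (1,1),& j\notin I.\end{cases}
\]
In a clustered configuration with $\frac1{\eta T}\le\Omega\le\frac1h$, we have $\rho(x_j,x_k)\ge\Omega\tau h$ for distinct $j,k\in I$, and $\rho(x_j,x_k)=1$ for all other pairs $j\ne k$. Hence
\begin{equation}\label{eq:geometry}
\Pi_j^{-2}\le\xi_j,\qquad (\sigma_j\Pi_j^2)^{-1}\le\zeta_j\le\SRF^{2p-1}.
\end{equation}
Let $\mathfrak f(\Phi)$ be any signal in $U$ that is consistent with $\Phi$ in the sense of \eqref{eq:model}, whenever there is one. If $F\in U$ is the true signal, then $\mathfrak f(\Phi)\in E_{2\epsilon,\Omega}(F)$. By \eqref{eq:geometry}, Theorem~\ref{thm:upper} applies with $2\epsilon$ in place of $\epsilon$, and gives
\[
\mathcal E^{+,\bx,j}\le\frac{2K}m\,\xi_j\,\frac\epsilon\Omega,\qquad
\mathcal E^{+,\ba,j}\le 2K\zeta_j\,\epsilon .
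\]

\medskip\noindent
\textbf{Lower bound.} Take
\[
A=\frac{m+M}2,\qquad \gamma=\min\Big(\frac13,\frac{M-m}{M+m}\Big),\qquad \Delta=\frac32\tau h .
\]
Let $F$ have all amplitudes $A$, gaps $\Delta$ inside the cluster, and gaps $\frac32\eta T$ elsewhere. Since $h\le\eta T$, $\Omega\Delta\le\frac34$ and $\epsilon\le A(\Omega\Delta)^{2p-1}$, Theorem~\ref{thm:lower} provides a signal $G$.

By \eqref{eq:near}, the amplitudes of $G$ lie in $[m,M]$, and its gaps differ from those of $F$ by at most $\Delta/3=\tau h/2$. So, for both signals, the cluster gaps lie in $[\tau h,2\tau h]$ and the other gaps in $[\eta T,2\eta T]$. The cluster has length at most $2(p-1)\tau h\le h$, and the whole configuration has length at most $2(d-1)\eta T\le T$. Therefore $F,G\in U$.

The data $\Phi=\mathcal F[G]$ are consistent with both $F$ and $G$. In each coordinate, any estimator therefore errs on one of the two signals by at least half of their difference. Now \eqref{eq:far} gives all four lower bounds.
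\end{proof}

The estimates of \cite[Theorems 2.1 and 2.2]{LA} for the error sets follow in the same way. We keep the notation $\xi_j,\zeta_j$.

\begin{cor}\label{cor:diam}
Let $m>0$.
\begin{itemize}
\item[(a)] Let $F\in\mathcal P_d$ have $|a_j|\ge m$ for all $j$ and $(p,h,T,\tau,\eta)$-clustered nodes. If $\frac1{\eta T}\le\Omega\le\frac1h$ and $\epsilon\le\frac mK\SRF^{-2p+1}$, then for all $j$
\[
\operatorname{diam}E^{\bx,j}_{\epsilon,\Omega}(F)\le\frac{2K}m\,\xi_j\,\frac\epsilon\Omega,\qquad
\operatorname{diam}E^{\ba,j}_{\epsilon,\Omega}(F)\le2K\zeta_j\,\epsilon .
\]
The same bounds then hold for the subset $E^+_{\epsilon,\Omega}(F)$.
\item[(b)] Let $\tau\le\frac1{p-1}$, $\eta\le\frac1d$, $h\le\frac Td$ and $\Omega h\le1$. There is $F\in\mathcal P_d^+$, with all amplitudes $m$ and $(p,h,T,\tau,\eta)$-clustered nodes, such that for every $\epsilon\le m\,\SRF^{-2p+1}$
\[
\operatorname{diam}E^{+,\bx,j}_{\epsilon,\Omega}(F)\ge\frac cm\,\xi_j\,\frac\epsilon\Omega,\qquad
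\operatorname{diam}E^{+,\ba,j}_{\epsilon,\Omega}(F)\ge c\,\zeta_j\,\epsilon
\]
for $j=\kappa$ and for all $j\notin I$. Here $c=c(d,p)>0$.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper} combined with \eqref{eq:geometry}. For (b), take cluster gaps $\Delta=\tau h$ and other gaps $T/d$, and apply Theorem~\ref{thm:lower} with $A=m$ and $\gamma=\frac13$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{An auxiliary lemma}

\begin{lem}\label{lem:test}
Let $u\in\mathbb R$ and $v_1,\dots,v_n\in\mathbb R\setminus\{u\}$, where $n\le2d$ and repetitions are allowed. There is a function $\phi$ with $\phi(u)=1$ and $\phi(v_1)=\dots=\phi(v_n)=0$ such that
\begin{align}
\Big|\int\phi\,dH\Big|&\le\|H\|_\Omega\prod_{\ell=1}^n\frac d{2\rho(u,v_\ell)},\label{eq:test1}\\
|\phi(x)-1|&\le\prod_{\ell=1}^n\Big(1+\frac{2\Omega|x-u|}{\rho(u,v_\ell)}\Big)-1\label{eq:test2}
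\end{align}
for every finite combination $H$ of Dirac masses and every $x\in\mathbb R$.
\end{lem}

\begin{proof}
Set
\[
\phi(x)=\prod_{\ell=1}^n\frac{\sin\lambda_\ell(x-v_\ell)}{\sin\lambda_\ell(u-v_\ell)},\qquad
\lambda_\ell=\frac{\pi\rho(u,v_\ell)}{d\,|u-v_\ell|}\le\frac{\pi\Omega}d .
\]
Since $\lambda_\ell|u-v_\ell|=\pi\rho(u,v_\ell)/d\le\pi/2$, the $\ell$-th denominator has modulus at least $2\rho(u,v_\ell)/d$. The product of the numerators is a combination of exponentials $e^{-2\pi isx}$ with $|s|\le\sum_\ell\lambda_\ell/(2\pi)\le\Omega$, and the moduli of its coefficients add up to at most $1$. This proves \eqref{eq:test1}. The $\ell$-th factor of $\phi$ equals $1$ at $u$, and its Lipschitz constant is at most $\lambda_\ell d/(2\rho(u,v_\ell))\le2\Omega/\rho(u,v_\ell)$. This proves \eqref{eq:test2}.
\end{proof}

\subsection{Proof of the theorem}

\textbf{Step 1: pairing.} Choose a node of $F$ and a node of $G$ at the smallest $\rho$-distance, remove them, and repeat until no node is left. Until the end of Step 2, number the sources so that $(x_j,y_j)$ is the $j$-th pair chosen. Put $r_j=\rho(x_j,y_j)$.

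If $k<j$, then $x_j$ was still available when the $k$-th pair was chosen, so $r_k\le\rho(x_j,y_k)$. The triangle inequality gives $\rho(x_j,x_k)\le\rho(x_j,y_k)+r_k\le2\rho(x_j,y_k)$. Thus
\begin{equation}\label{eq:half}
\rho(x_j,y_k)\ge\tfrac12\,\rho(x_j,x_k)
\end{equation}
whenever $k<j$.

\medskip\noindent
\textbf{Step 2: nodes.} We show, for $j=d,d-1,\dots,1$ in turn, that
\begin{equation}\label{eq:nodes}
r_j\le\frac{d^{2d-1}\epsilon}{2^d|a_j|\Pi_j^2}\le\frac{\sigma_j}4 .
\end{equation}
The second inequality follows from the hypothesis on $\epsilon$. For $k>j$ we already know that $r_k\le\sigma_k/4\le\rho(x_j,x_k)/4$. By the triangle inequality, \eqref{eq:half} holds for these $k$ too, and hence for all $k\ne j$.

We may assume $r_j>0$. Then $x_j$ differs from every $y_k$. Apply Lemma~\ref{lem:test} with $u=x_j$, taking as zeros the other $2d-1$ nodes of $F$ and $G$. Since $\int\phi\,d(F-G)=a_j$, \eqref{eq:test1} and \eqref{eq:half} give
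\begin{equation}\label{eq:isolate}
|a_j|\le\epsilon\,\frac d{2r_j}\prod_{k\ne j}\frac{d}{2\rho(x_j,x_k)}\cdot\frac d{\rho(x_j,x_k)}
=\frac{d^{2d-1}\epsilon}{2^d\,r_j\,\Pi_j^2}.
\end{equation}
This proves \eqref{eq:nodes}.

As $r_j<1$, we have $r_j=\Omega|x_j-y_j|$. Moreover, \eqref{eq:nodes} gives $|x_j-y_j|\le\frac14|x_j-x_k|$ for all $k\ne j$. The pairing therefore preserves the order of the nodes, and we may return to the increasing numbering. The bound for the nodes is now contained in \eqref{eq:nodes}.

\medskip\noindent
\textbf{Step 3: amplitudes.} Fix $j$. For $k\ne j$ and $v\in\{x_k,y_k\}$, \eqref{eq:nodes} gives
\[
\rho(y_j,v)\ge\rho(x_j,x_k)-r_j-r_k\ge\tfrac12\rho(x_j,x_k)\ge\tfrac12\sigma_j .
\]
Apply Lemma~\ref{lem:test} with $u=y_j$ and these $2d-2$ zeros. Now $\int\phi\,d(F-G)=a_j\phi(x_j)-b_j$, so
\begin{equation}\label{eq:pair}
|a_j\phi(x_j)-b_j|\le\frac{d^{2d-2}\epsilon}{\Pi_j^2},\qquad
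|\phi(x_j)-1|\le\Big(1+\frac{4r_j}{\sigma_j}\Big)^{2d-2}-1\le\frac{4^dr_j}{\sigma_j}.
\end{equation}
The last step uses $(1+z)^n-1\le2^nz$ for $0\le z\le1$. Combining \eqref{eq:pair} with \eqref{eq:nodes} and $\sigma_j\le1$, we obtain
\[
|a_j-b_j|\le|a_j\phi(x_j)-b_j|+|a_j|\,|\phi(x_j)-1|
\le\frac{(d^{2d-2}+2^dd^{2d-1})\,\epsilon}{\sigma_j\Pi_j^2}\le\frac{K\epsilon}{\sigma_j\Pi_j^2}.
\]
The theorem is proved.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{An auxiliary lemma}

We use the classical bound for divided differences \cite{dB}. If $W$ is a monic polynomial with $n+1$ distinct real roots and $f:\mathbb R\to\mathbb C$ is $n$ times differentiable, then
\begin{equation}\label{eq:dd}
\Big|\sum_{W(z)=0}\frac{f(z)}{W'(z)}\Big|\le\frac{\sup|f^{(n)}|}{n!}.
\end{equation}
Indeed, the sum is the coefficient of $z^n$ in the polynomial that interpolates $f$ at the roots. For real $f$ the bound follows from Rolle's theorem. For complex $f$, multiply by a unimodular constant to make the sum real and take real parts.

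\begin{lem}\label{lem:model}
Let $p\ge2$ and $0<\gamma\le\frac13$. There is $t_0=t_0(p,\gamma)>0$ such that for each $0<t\le t_0$ there are real numbers $u_j,\beta_j$, $1\le j\le p$, with
\begin{itemize}
\item[(i)] $0<u_j-j\le\gamma$ and $|\beta_j-1|\le\gamma$;
\item[(ii)] $\beta_1-1\ge u_1-1\ge t/(p!)^2$;
\item[(iii)] $\big|\sum_j\beta_je^{i\omega u_j}-\sum_je^{i\omega j}\big|\le t\,|\omega|^{2p-1}$ for all $\omega\in\mathbb R$.
\end{itemize}
\end{lem}

\begin{proof}
Let $P(z)=\prod_{j=1}^p(z-j)$, and let $R$ be the polynomial of degree less than $p$ with $R(j)=1/P'(j)$ for $j=1,\dots,p$. Put $Q=P-tR$ and $W=PQ$. For small $t$, the real monic polynomial $Q$ has $p$ simple real roots $u_j$, and $u_j\to j$ as $t\to0$. By construction $W'(j)=P'(j)Q(j)=-t$, that is,
\begin{equation}\label{eq:shift}
(u_j-j)\prod_{k\ne j}(k-j)(u_k-j)=t .
\end{equation}
For small $t>0$ the product over $k$ is positive, so $u_j>j$, and the $2p$ roots of $W$ are distinct. Define $\beta_j=t/W'(u_j)$. By \eqref{eq:shift},
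\begin{equation}\label{eq:beta}
\beta_j=\prod_{k\ne j}\frac{k-j}{k-u_j}\cdot\frac{u_k-j}{u_k-u_j}.
\end{equation}
This tends to $1$ as $t\to0$, which proves (i) for a suitable $t_0$.

For $j=1$, the product in \eqref{eq:shift} is at most $(p!)^2$, so $u_1-1\ge t/(p!)^2$. Also, every fraction in \eqref{eq:beta} then exceeds $1$. Keeping only the first gives $\beta_1\ge1/(2-u_1)\ge u_1$. This proves (ii).

Finally, $W'(j)=-t$ and $W'(u_j)=t/\beta_j$ give
\[
\sum_{j=1}^p\beta_jf(u_j)-\sum_{j=1}^pf(j)=t\sum_{W(z)=0}\frac{f(z)}{W'(z)} .
\]
Hence (iii) is a consequence of \eqref{eq:dd} with $f(z)=e^{i\omega z}$ and $n=2p-1$.
\end{proof}

\subsection{Proof of the theorem}

Set
\[
\theta=\min\Big(t_0,\ \gamma,\ \frac1{(2\pi)^{2p-1}+8d}\Big),\qquad
t=\frac{\theta\epsilon}{A(\Omega\Delta)^{2p-1}}\le t_0,
\]
and take $u_j,\beta_j$ from Lemma~\ref{lem:model}. Define $G=(\bb,\by)$ by
\[
\begin{aligned}
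y_{\kappa+j-1}&=x_\kappa+(u_j-1)\Delta,&\qquad b_{\kappa+j-1}&=A\beta_j&&\qquad(1\le j\le p),\\
y_j&=x_j+\frac{\theta\epsilon}{A\Omega},& b_j&=A+\theta\epsilon&&\qquad(j\notin I).
\end{aligned}
\]
The bounds \eqref{eq:near} follow from (i) in the cluster. Outside it they follow from $\theta\le\gamma$ and $\epsilon/A\le(\Omega\Delta)^{2p-1}\le\Omega\Delta\le1$. In particular the $y_j$ are increasing and the $b_j$ are positive, so $G\in\mathcal P_d^+$. By (ii) and the definition of $G$, the bounds \eqref{eq:far} hold with $c=\theta/(p!)^2$.

It remains to estimate $|\mathcal F[G-F](s)|$ for $|s|\le\Omega$. By (iii) with $\omega=-2\pi s\Delta$, the cluster contributes at most
\[
At(2\pi\Omega\Delta)^{2p-1}=(2\pi)^{2p-1}\theta\epsilon .
\]
Each of the other sources contributes at most $|b_j-A|+2\pi\Omega A|y_j-x_j|\le8\theta\epsilon$. The choice of $\theta$ gives $\|G-F\|_\Omega\le\epsilon$, and the theorem is proved.\qed

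\end{document}
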